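# Online Submodular Maximization via Overlap-Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization when elements arrive online, at most $k$ may be held, and a rejected or replaced element is lost for good. The best published competitive ratio is about $0.2959$ for $k\ge4$ and tends to $0.3178$ as $k$ grows. Yang and Zheng attain it with $O(k)$ memory. We give a randomized algorithm that is **$0.39$-competitive for every $k$** against an oblivious adversary and still uses $O(k)$ memory. It builds threshold solutions at doubling scales and holds each of their elements with a probability that falls as higher-threshold solutions make the element redundant. The space freed in this way pays for all higher scales, while each scale retains a $2\sqrt2-2$ fraction of its value. For weighted coverage functions we obtain the ratio $0.409$.

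## 1 Introduction

Diminishing returns are common in data summarization, prototype selection and recommendation. For a set function $f:2^V\to\mathbb R_+$, write $f(u|A)=f(A\cup\{u\})-f(A)$. The function is monotone and submodular if $f(u|A)\ge f(u|B)\ge0$ whenever $A\subseteq B$. In many applications the selection must be made online. A camera with room for $k$ frames, for example, must decide at once whether to save a new frame, and cannot restore a frame that it overwrites.

Streaming algorithms reach the ratio $1/2-\epsilon$ by keeping several candidate solutions and choosing among them afterwards, which an online algorithm cannot do. The best published online guarantee is due to Chan *et al.* [2018], and the main theorem of Yang and Zheng [2024] matches it with $O(k)$ memory. Its limit, $0.3178$, is optimal among deterministic algorithms that accept an element only when the solution value strictly increases [Chan *et al.*, 2018].

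**Our contributions.** The function $f$ and the stream $v_1,v_2,\dots$ are fixed before the algorithm tosses its coins. The algorithm may query $f$ on sets of arrived elements, and maintains

$$S_t\subseteq S_{t-1}\cup\{v_t\},\qquad |S_t|\le k.$$

Let $\mathrm{OPT}_t$ be the largest value of a set of at most $k$ of the first $t$ elements. The algorithm is $\alpha$-competitive if $\mathbb E f(S_t)\ge\alpha\,\mathrm{OPT}_t$ for all $t$.

We propose ONLINETHINNING, whose guarantee tends to an explicit constant $\rho>0.3901$ as $k$ grows. It stores $O(k)$ elements and makes $O(k\log k)$ oracle calls per arrival. A variant comes arbitrarily close to $\rho$ for every fixed $k$ (Theorem 1). For weighted coverage we prove the ratio $0.409$ (Theorem 2).

The improvement has a price. The algorithm of Yang and Zheng is deterministic and makes one oracle call per element. Ours is randomized, makes more calls, and remembers $O(k)$ discarded elements, which it uses only in queries.

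## 2 Related Work

For streams, SIEVE-STREAMING [Badanidiyuru *et al.*, 2014] runs threshold greedy at geometrically spaced thresholds. Kazemi *et al.* [2019] reduce its memory by observing that the size bounds for these solutions decrease geometrically. We use both ideas. The ratio $1/2$ is optimal for small-memory streaming algorithms [Feldman *et al.*, 2023]. Under a partition matroid, the optimal single-pass ratio with near-linear memory was recently shown to be $0.3178\ldots$ [Hajiaghayi *et al.*, 2026].

In the online model, the ratio $1/4$ follows from Chakrabarti and Kale [2015] and from Buchbinder *et al.* [2019]. The latter also prove upper bounds of $1/2$ for deterministic and $3/4$ for randomized algorithms. The works closest to ours are Chan *et al.* [2018] and Yang and Zheng [2024]. Both use one rising threshold, and both bound the optimum through all elements ever accepted, including those already replaced. Our bounds use only threshold solutions that are still being sampled.

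We borrow several other tools. Randomly shifting a geometric sequence is standard in online search [Kao *et al.*, 1996]. Sampling from an oversized solution to guard against future overlap appears in consistent submodular maximization [Dütting *et al.*, 2025; Fu *et al.*, 2026]. Our two rounding steps follow the correlation argument of Chekuri *et al.* [2014] and the use of the Poisson extension and slot rounding in Chan *et al.* [2018] and Fu *et al.* [2026]. The new ingredient is the overlap-dependent holding probability and its analysis in Lemmas 2–6.

## 3 Preliminaries

By subtracting a constant, we may assume $f(\varnothing)=0$. We ignore arrivals before the first element of positive value, and omit the timestamp when it is clear.

Fix a real budget $\kappa>0$ and draw $\xi$ uniformly from $[0,1)$. For each *level* $j\in\mathbb Z$, let

$$\theta_j=2^{j+\xi},\qquad T_j=\kappa\theta_j.$$

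Until Lemma 6, all expectations are conditional on $\xi$.

**Definition 1.** *The sieve $Z_j$ starts empty and has value $g_j=f(Z_j)$. An arriving element $u$ is added to it if $f(u|Z_j)\ge\theta_j$ and $g_j<3T_j$. A number $\Lambda>0$ is certified at a given time if, for every $\xi$,*

$$g_j\ge\Lambda-T_j\quad\text{whenever }T_j\ge\Lambda/4.$$

Sieves only grow, and each has fewer than $3\kappa+1$ elements.

**Lemma 1.** *If $\kappa\le k$, then $(\kappa/k)\mathrm{OPT}_t$ is certified at time $t$.*

*Proof.* If $g_j\ge3T_j$, the required inequality follows from $T_j\ge\Lambda/4$. Otherwise, every arrived element outside $Z_j$ was rejected for having marginal gain below $\theta_j$. Submodularity gives $\mathrm{OPT}_t\le g_j+k\theta_j$, and we multiply by $\kappa/k\le1$. □

**Definition 2.** *The window $W_j$ is the random set $Z_j\cup\dots\cup Z_{j+I}$, where $\Pr[I=i]=2^{-i-1}$ for $i\ge0$. Let $G_j=\mathbb E f(W_j)$. For $u\in Z_j$, let $Z_j^u$ consist of the elements added to $Z_j$ before $u$, and put*

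$$w_j(u)=f(u|Z_j^u),\qquad c_j(u)=\mathbb E f(u|Z_j^u\cup W_{j+1}),\qquad \sigma_j(u)=\frac{w_j(u)+c_j(u)}{2w_j(u)}.$$

We have $w_j(u)\ge\theta_j$, $\sigma_j(u)\in[1/2,1]$ and $G_j\ge g_j$. Over time, $G_j$ never decreases, while $c_j(u)$ and $\sigma_j(u)$ never increase.

**Lemma 2.** *For every level $j$,*

$$\sum_{u\in Z_j}w_j(u)\sigma_j(u)=G_j-\tfrac12G_{j+1}.$$

*Proof.* Telescoping gives

$$\sum_{u\in Z_j} w_j(u)=g_j,\qquad G_{j+1}+\sum_{u\in Z_j} c_j(u)=\mathbb E f(Z_j\cup W_{j+1}).\tag{1}$$

The window $W_j$ is an equal mixture of $Z_j$ and $Z_j\cup W_{j+1}$. The two right-hand sides therefore sum to $2G_j$. □

## 4 The ONLINETHINNING Algorithm

**Replacement condition.** The *boundary* is the highest level that exceeds its budget:

$$b=\max\{j:G_j>T_j\}.$$

It exists because high sieves are empty and all sufficiently low sieves contain the first element. Define

$$M(s)=\tfrac12G_{b+1}+\sum_{u\in Z_b}w_b(u)\min\{\sigma_b(u),s\}.$$

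Then $M(0)\le T_{b+1}/2=T_b$, and $M(1)=G_b>T_b$ by Lemma 2. Let $s\in[0,1]$ be the largest number with $M(s)\le T_b$. By continuity, $M(s)=T_b$. The *holding probability* of $u\in Z_j$ is

$$p_j(u)=\begin{cases}\sigma_j(u),&j>b,\\ \min\{\sigma_b(u),s\},&j=b,\\ 0,&j<b.\end{cases}$$

When $u$ enters $Z_j$, the pair $(u,j)$ receives an independent uniform *rank* in $(0,1)$. The pair is *active* while its rank is at most $p_j(u)$. Let $A_j$ be the set of elements with an active pair at level $j$ or higher, and let $A=A_b$.

**The algorithm.** We state the algorithm with all levels present. Corollary 2 shows that only $O(\log k)$ of them need to be stored.

---

**Algorithm 1: ONLINETHINNING**

**Input:** Cardinality constraint $k$, parameter $\epsilon\in(0,1)$.
**Output:** The solution $S$ after each arrival.

1. Set $\kappa\leftarrow(1-\epsilon)k$ and $S\leftarrow\varnothing$, and draw $\xi$.
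2. **For each** arriving element $v_t$:
   1. Offer $v_t$ to the sieves and draw ranks for the new pairs.
   2. Update $b$, $s$, the holding probabilities and $A$.
   3. Set $S\leftarrow S\cap A$.
   4. If $v_t\in A$ and $|S|<k$, add $v_t$ to $S$.

---

**Advantages.** High sieves are needed in case the optimum grows, but they may only duplicate value that is already held. Keeping them in full wastes space when they overlap, and sampling them at a fixed rate wastes value when they do not. Our rule thins an element in proportion to its overlap with higher sieves. By Lemma 2, the space used by the levels then telescopes.

## 5 Theoretical Analysis

We first show that the holding probabilities form a feasible fractional online solution.

**Lemma 3.** *Each $p_j(u)$ is non-increasing after $u$ arrives, and $\sum_j\sum_{u\in Z_j}p_j(u)\le\kappa$.*

*Proof.* The boundary never decreases and $\sigma_j(u)$ never increases. It remains to show that $s$ does not increase during an arrival that leaves $b$ unchanged.

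Apply (1) to the elements that were already in $Z_b$. Its right-hand side does not decrease when $W_{b+1}$ grows. Hence the total decrease of their values $c_b(u)$ is at most the increase of $G_{b+1}$. For fixed $s$, the term of $u$ in $M(s)$ falls by at most half the decrease of $c_b(u)$, and a new element adds a nonnegative term. Thus the function $M$ does not decrease at any point, so $s$ does not increase.

For the second claim, $w_j(u)\ge\theta_j$ and Lemma 2 give

$$\sum_j\sum_{u\in Z_j}p_j(u)\le\frac{T_b-G_{b+1}/2}{\theta_b}+\sum_{j>b}\left(\frac{G_j}{\theta_j}-\frac{G_{j+1}}{\theta_{j+1}}\right)=\kappa.\qquad\square$$

Next we bound the value of $A$ at a fixed time. Taking windows independently of the ranks, put

$$U_j=\mathbb E f(A_j),\qquad H_j=\mathbb E f(W_j\cup A_j),\qquad \gamma=2\sqrt2-2.$$

When working at a level $j\ge b$, we drop its index and mark quantities of level $j+1$ with a prime. Sums range over $u\in Z=Z_j$. Define

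$$m(u)=\mathbb E f(u|Z^u\cup A'),\qquad d(u)=\mathbb E f(u|Z^u\cup A'\cup W').$$

Submodularity gives $0\le d\le\min\{m,c\}$, and telescoping gives

$$U'+\sum m=\mathbb E f(Z\cup A')\ge g,\qquad H'+\sum d=\mathbb E f(Z\cup A'\cup W').\tag{2}$$

Add the active elements of $Z$ to $A'$ in arrival order. Each such element $u$ gains at least $f(u|Z^u\cup A')$. Since the rank of $(u,j)$ is independent of $A'$,

$$U\ge U'+\sum pm.\tag{3}$$

The next lemma shows that the losses from thinning do not accumulate across levels.

**Lemma 4.** *For every $j>b$, we have $U_j\ge\gamma H_j\ge\gamma G_j$.*

*Proof.* The second inequality is monotonicity. For the first, let $\delta=1-\gamma=(\sqrt2-1)^2$. We prove $H-U\le\delta H$ by downward induction, starting from a level above all nonempty sieves.

The active elements of level $j$ lie in $Z\subseteq W$. So (2) gives

$$2H=\Big(U'+\sum m\Big)+\Big(H'+\sum d\Big).\tag{4}$$

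Since $p=\sigma$, inequality (3) gives $2U\ge2U'+\sum(1+c/w)m$. Subtract this from (4), and use the induction hypothesis and $cm\ge d^2$:

$$2(H-U)\le H'-U'+\sum\Big(d-\frac{cm}{w}\Big)\le\delta H'+\sum\Big(d-\frac{d^2}{w}\Big).$$

For each element,

$$\delta(w+d)-\Big(d-\frac{d^2}{w}\Big)=\frac{\big(d-(\sqrt2-1)w\big)^2}{w}\ge0.$$

Hence $2(H-U)\le\delta\big(g+H'+\sum d\big)$, which is at most $2\delta H$ by (2) and (4). □

We turn to the boundary level.

**Lemma 5.** *At level $b$, the following hold.*

*(a) If $s<1/2$, then $T=sg+G'/2$ and $U\ge sg+\gamma(1-s)G'$.*

*(b) If $s\ge1/2$, let $z=\min\{s,1/\sqrt2\}$ and $\ell=1+\gamma-2z\in[\sqrt2-1,\gamma]$. Then*

$$U\ge\ell T+z(1-\ell)g.$$

*Proof.* (a) Every $p$ equals $s$, so the equality is $M(s)=T$. By (2) and (3), $U\ge U'+s(g-U')$. Now apply Lemma 4.

(b) Let $Y=\mathbb E f(Z\cup A'\cup W')-g\ge0$. By (2) and (1),

$$H'=Y+\sum(w-d),\qquad G'\le Y+\sum(w-c).$$

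Put $\eta=(1+\gamma)/2=z+\ell/2$ and $r=d/w\in[0,2\sigma-1]$. Since $p\ge1/2$ and $m\ge d$, we obtain from (3), (2) and Lemma 4 that

$$\begin{aligned}U&\ge U'+\tfrac12\sum m+\sum(p-\tfrac12)d\\&\ge\tfrac\gamma2H'+\tfrac12g+\sum(p-\tfrac12)d\\&=\tfrac\gamma2Y+\sum w\big(\eta-(\eta-p)r\big).\end{aligned}$$

Also, $(w-c)/2=w(1-\sigma)$, so

$$T=\tfrac12G'+\sum wp\le\tfrac12Y+\sum w(p+1-\sigma).$$

As $0\le\ell\le\gamma$, it suffices to prove for each element that

$$h(r):=\eta-(\eta-p)r-\ell(p+1-\sigma)\ge z(1-\ell).$$

The function $h$ is affine, so we check the two endpoints. At $r=0$, the bounds $p\le\sigma$ and $z\ge1/2$ give $h(0)\ge z-\ell/2\ge z(1-\ell)$. At $r=2\sigma-1$, substitution gives

$$h(r)=z(1-\ell)+(p-z)(r-\ell).$$

If $p<z$, then $p=\sigma$, and so $r<2z-1\le\sqrt2-1\le\ell$. If $p>z$, then $z=1/\sqrt2$ and $\sigma>z$, and so $r>\sqrt2-1=\ell$. The last product is therefore always nonnegative. □

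To average over the shift, define

$$\Psi(x)=\begin{cases}\displaystyle 2x-\frac12+\frac{3\gamma(1-2x)^2}{2(1-x)},&\frac14\le x<\frac25,\\[3mm]\displaystyle x-\frac{\big(2x-\gamma(1-x)\big)^2}{8(1-x)},&\frac25\le x\le\frac12,\end{cases}\qquad\quad \rho=\frac1{\ln2}\int_{1/4}^{1/2}\frac{\Psi(x)}x\,dx.$$

**Lemma 6.** *If $\Lambda$ is certified, then $\mathbb E f(A)\ge\rho\Lambda$, where the expectation is over $\xi$ and the ranks. Moreover, $\rho>0.3901$.*

*Proof.* Measure all values in units of $\Lambda$. There is a unique level $i$ with $x:=T_i\in(1/4,1/2]$, and $x$ has density $1/(x\ln2)$. It suffices to show $U_b\ge\Psi(x)$ for each $\xi$. Define

$$L_T(z)=T-(2z-\gamma)\big(T-z(1-T)\big).$$

For $2/5\le x\le1/2$, minimizing this quadratic gives $\Psi(x)=\min_{z\in\mathbb R}L_x(z)$.

We note that $\Psi\le\gamma/2$ throughout and $\Psi(1/2)=\gamma/2$. Indeed, the first branch is convex, with endpoint values $\gamma/2$ and $(3+\gamma)/10<\gamma/2$. The second is at most $L_x(1/\sqrt2)=\gamma/2$.

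*Case 1: $b<i$.* Lemma 4 gives $U_b\ge U_i\ge\gamma g_i\ge\gamma(1-x)\ge\gamma/2$.

In the remaining cases we work at level $b\ge i$. Certification gives $g\ge1-T$ and $G'\ge g'\ge1-2T$.

*Case 2: $b\ge i$ and $s\ge1/2$.* Lemma 5(b) gives

$$U\ge\ell T+z(1-\ell)(1-T)=L_T(z).$$

This is non-decreasing in $T$, because $\ell\ge\sqrt2-1$ and $z\le1/\sqrt2$. If $b>i$, then $T>1/2$ and $U\ge L_{1/2}(z)\ge\gamma/2$. If $b=i$, then

$$x=M(s)\ge\tfrac12(G'+g)\ge\tfrac12(2-3x).$$

Thus $x\ge2/5$, and $U\ge L_x(z)\ge\Psi(x)$.

*Case 3: $b>i$ and $s<1/2$.* Lemma 5(a) gives $U\ge sg+\gamma G'/2\ge\gamma T>\gamma/2$.

*Case 4: $b=i$ and $s<1/2$.* Put $z=sg/(1-x)\ge s$, so that $G'/2=x-z(1-x)$. Lemma 5(a) gives

$$U\ge z(1-x)+\gamma(1-z)G'=Q(z),$$

where

$$Q(z)=x-(1-2\gamma+2\gamma z)\big(x-z(1-x)\big).$$

This convex quadratic has its minimum at

$$z^*=\frac12\Big(1-\frac1{2\gamma}+\frac{x}{1-x}\Big)>\frac12\Big(\frac13+\frac{x}{1-x}\Big).$$

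Suppose $x<2/5$. From $G'\ge1-2x$ we get $z\le z_0:=(2x-1/2)/(1-x)$. Moreover $z_0<z^*$, since $(3x-1)/(1-x)<1/3$. Therefore $Q(z)\ge Q(z_0)=\Psi(x)$.

Suppose $x\ge2/5$. Then $z^*>1/2$, so $Q(z)\ge Q(\bar z)$ for $\bar z=\max\{z,1/2\}$. We have $x-\bar z(1-x)\ge0$ and $1-2\gamma+2\gamma\bar z\le2\bar z-\gamma$. Hence $Q(\bar z)\ge L_x(\bar z)\ge\Psi(x)$.

Finally, the integrals of $\Psi(x)/x$ over the two branches are

$$\frac3{10}-\frac12\ln\frac85+\frac{3\gamma}2\Big(\ln2-\frac35\Big)>0.18074$$

and

$$\frac1{10}+\frac\gamma{20}-\frac12\Big(\ln\frac65-\frac1{10}\Big)-\frac{\gamma^2}8\Big(\ln\frac54-\frac1{10}\Big)>0.08969.$$

Thus $\rho>0.27043/\ln2>0.3901$. □

The set $A$ respects the budget only in expectation. For large $k$, concentration is enough. For small $k$, we use the *Poisson extension* $F(\mathbf y)=\mathbb E f(B_{\mathbf y})$, where $B_{\mathbf y}$ contains each $u$ independently with probability $1-e^{-y_u}$.

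**Lemma 7.** *Suppose a deterministic online procedure maintains a vector $\mathbf y\ge0$ on the arrived elements, with $\|\mathbf y\|_1\le k$, and no coordinate increases after its element's round. Then a feasible online solution $S$ can be maintained with $\mathbb E f(S)\ge F(\mathbf y)$ at all times.*

*Proof.* Keep $k$ independent slots, each holding $u$ with probability $y_u/k$ and empty otherwise. Let $S$ be the set of held elements. When $v_t$ arrives, a slot holding $u$ releases it with probability $1-y_u^{\rm new}/y_u^{\rm old}$. An empty slot then takes $v_t$ with probability

$$\frac{y_{v_t}^{\rm new}}{k-\sum_{u\ne v_t}y_u^{\rm new}},$$

where $0/0=0$. This preserves the distribution and never restores an old element.

For the value, assume $\mathbf y\ne0$ and let $\lambda=\|\mathbf y\|_1/k$. Replace the slots, one at a time, by batches of $\mathrm{Poisson}(\lambda)$ independent samples from $\mathbf y/\|\mathbf y\|_1$. Given the union $C$ of the other slots and batches, a slot adds $\sum_u(y_u/k)f(u|C)$ in expectation. By submodularity, a batch adds at most this much. The union of the $k$ batches is distributed as $B_{\mathbf y}$. □

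We can now prove the main result.

**Theorem 1.** *Let $f$ be monotone submodular and let $k\ge1$.*

*(a) Algorithm 1 is $(1-\epsilon)\big(1-e^{-\epsilon^2k/2}\big)\rho$-competitive.*

*(b) For every integer $N\ge1$, there is a $\big(1-\frac1{2N}\big)\rho$-competitive online algorithm.*

*Proof.* (a) Feasibility is immediate. Fix $\xi$, and call $u$ *blocked* if $|A\setminus\{u\}|\ge k$ just after the update in its round. By Lemma 3, the number of active pairs is a sum of independent indicators with mean at most $(1-\epsilon)k$. The Chernoff bound gives

$$\Pr[u\text{ is blocked}]\le\big(e^\epsilon(1-\epsilon)\big)^k\le e^{-\epsilon^2k/2}.$$

Consider $A$ at time $t$, and let $A^u$ consist of its elements that arrived before $u$. By Lemma 3, an element of $A$ has been in $A$ ever since its arrival. If it was not blocked, it belongs to $S_t$. Since $S_t\subseteq A$, submodularity gives

$$f(S_t)\ge\sum_u\mathbf 1[u\in A]\cdot\mathbf 1[u\text{ is not blocked}]\cdot f(u|A^u).$$

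The first factor depends only on the ranks of $u$. The other two are non-decreasing functions of the ranks of earlier elements. Harris's inequality [Harris, 1960] states that two bounded non-decreasing functions of independent random variables have nonnegative covariance. Hence

$$\mathbb E f(S_t)\ge\big(1-e^{-\epsilon^2k/2}\big)\mathbb E f(A).$$

Average over $\xi$ and apply Lemmas 1 and 6.

(b) Replace each arriving element by $4kN$ consecutive copies. Let each copy *succeed* independently with probability $q=1-e^{-1/N}$. For a set $C$ of copies, let $B(C)$ be the set of elements with a successful copy in $C$, and put $\hat f(C)=\mathbb E f(B(C))$. As an average of monotone submodular functions, $\hat f$ is monotone submodular.

Compute the sieves and holding probabilities for $\hat f$ with $\kappa=kN$. After all copies of $v_t$ are processed, let $y_u$ be $1/N$ times the total holding probability of the pairs belonging to copies of $u$. For fixed $\xi$, Lemma 3 shows that $\mathbf y$ meets the conditions of Lemma 7. The algorithm rounds $\mathbf y$ by that lemma.

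We claim that $qN\,\mathrm{OPT}_t$ is certified for $\hat f$. As in Lemma 1, we may assume $g_j<3T_j$. The sieve contains at most $3kN$ copies, so each arrived element $u$ has a copy that it rejected for low gain. By submodularity, $q\,\mathbb E f(u|B(Z_j))<\theta_j$. Thus $\mathrm{OPT}_t\le g_j+k\theta_j/q$, and multiplying by $qN\le1$ proves the claim.

Fix $\xi$, and let $\pi_1,\pi_2,\dots$ be the probabilities that the copies of $u$ belong to $A$. Their sum is at most $Ny_u$. By convexity of the exponential,

$$\Pr[u\notin B(A)]=\prod_i(1-q\pi_i)\ge\prod_i e^{-\pi_i/N}\ge e^{-y_u}.$$

These events are independent across elements, so $\mathbb E\hat f(A)\le F(\mathbf y)$ by monotonicity. Averaging over $\xi$ and using Lemmas 7 and 6, we get

$$\mathbb E f(S_t)\ge\rho\,qN\,\mathrm{OPT}_t\ge\Big(1-\frac1{2N}\Big)\rho\,\mathrm{OPT}_t.\qquad\square$$

**Corollary 1.** *The ratio $0.39$ is achievable for every $k$. Algorithm 1 alone achieves $0.32$ for $k\ge300$, and $\rho-O\big(\sqrt{\log k/k}\big)$ as $k$ grows.*

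*Proof.* Take $N=2500$ in part (b). In part (a), take $\epsilon=0.15$ and $\epsilon=\sqrt{\ln k/k}$, respectively. □

**Corollary 2.** *For $k\ge2$, Algorithm 1 can be implemented with $O(k)$ stored elements and numbers. It makes $O(\log k)$ oracle calls per arrival, plus $O(k\log k)$ when a stored sieve changes. The algorithm of Theorem 1(b) uses $O(kN)$ memory and $2^{O(kN)}$ calls per arrival.*

*Proof.* Quantities at level $j$ depend only on levels $j$ and higher. Since $b$ never decreases, levels below $b$ can be deleted. Above $b$, holding probabilities are at least $1/2$, so Lemma 3 allows at most $2\kappa$ pairs there. Level $b$ has fewer than $3\kappa+1$ pairs.

Let $\Delta$ be the largest singleton value so far. Since $g_{b+1}\le T_{b+1}$, sieve $b+1$ has rejected elements only for low gain. Therefore

$$\Delta\le g_{b+1}+\theta_{b+1}\le(2\kappa+2)\theta_b.$$

On each arrival we may thus update $\Delta$ first and discard all levels with $\theta_j<\Delta/(2\kappa+2)$. Sieves with $\theta_j>\Delta$ are empty. This leaves $O(\log k)$ levels, so each $c_j(u)$ and $G_j$ can be computed exactly with $O(\log k)$ calls.

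In part (b), we evaluate $\hat f$ by enumerating subsets of the $O(kN)$ stored elements. □

Using part (a) for large $k$ and part (b) otherwise gives the ratio $0.39$ with $O(k)$ memory and polynomially many calls. The constant contributed by part (b) is very large, and we do not claim that this variant is practical.

Finally, we obtain a better ratio when $F$ is concave. This includes weighted coverage, where $F$ is a nonnegative combination of terms $1-\exp(-\sum_{u\in C}y_u)$. Here we make no claim about memory or running time.

**Theorem 2.** *If the Poisson extension of the monotone submodular function $f$ is concave, the ratio $0.409$ is achievable for every $k$.*

*Proof.* For every $T>0$, maintain a fractional sieve $\mathbf z_T$. When $u$ arrives, raise its coordinate from zero until $\partial_uF(\mathbf z_T)\le T/k$. This vector is continuous in $T$ and vanishes for large $T$.

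Let $g(T)=F(\mathbf z_T)$. Integrating the gains gives $\|\mathbf z_T\|_1\le kg(T)/T$. Since $\partial_uF(\mathbf z)=\mathbb E f(u|B_{\mathbf z})$, submodularity gives $g(T)\ge\mathrm{OPT}_t-T$.

Put $\mu=0.755$ and $\omega=1/(1+\mu/e)$. Let $a>0$ be the largest number with

$$\omega\int_a^\infty\frac{g(T)}{T^2}\,dT=1,\qquad\text{and set}\qquad\mathbf y=\omega\int_a^\infty\frac{\mathbf z_T}T\,dT.$$

Such an $a$ exists because the first integral diverges as $a\to0$. It never decreases over time, because $g$ never decreases. Also $\|\mathbf y\|_1\le k$, so Lemma 7 applies.

Let $\varphi(T)=\omega/T$ on $[a,ea]$ and $\varphi(T)=\mu a\omega/T^2$ for $T>ea$. This is a probability density bounded by $\omega/T$. Monotonicity and concavity of $F$ give

$$\begin{aligned}F(\mathbf y)\ge\int_a^\infty\varphi(T)g(T)\,dT&=\mu a+\omega\int_a^{ea}\Big(\frac1T-\frac{\mu a}{T^2}\Big)g(T)\,dT\\&\ge(1-\omega\mu)\,\mathrm{OPT}_t+a\big(\mu-\omega(e-1-\mu)\big).\end{aligned}$$

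The last term is nonnegative because $\mu(2+\mu/e)>e-1$. Finally, $1-\omega\mu>0.409$. □

## 6 Conclusion

Sampling threshold solutions according to their overlap raises the competitive ratio for online monotone submodular maximization from at most $0.3178$ to $0.39$, for every cardinality constraint and with $O(k)$ memory. Our results are theoretical, and we have not evaluated the algorithm experimentally. We leave open the optimal ratio, and whether $0.39$ can be reached deterministically or with one oracle call per element.

## References

[Badanidiyuru *et al.*, 2014] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD*, 2014.

[Buchbinder *et al.*, 2019] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. *ACM Transactions on Algorithms*, 15(3), 2019.

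[Chakrabarti and Kale, 2015] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 154, 2015.

[Chan *et al.*, 2018] T.-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal. *ACM Transactions on Algorithms*, 14(4), 2018.

[Chekuri *et al.*, 2014] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6), 2014.

[Dütting *et al.*, 2025] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. In *STOC*, 2025.

[Feldman *et al.*, 2023] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 70(4), 2023.

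[Fu *et al.*, 2026] S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization: any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.

[Hajiaghayi *et al.*, 2026] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[Kao *et al.*, 1996] M.-Y. Kao, J. H. Reif, and S. R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1), 1996.

[Kazemi *et al.*, 2019] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. In *ICML*, 2019.

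[Yang and Zheng, 2024] Z. Yang and J. Zheng. Online submodular maximization via adaptive thresholds. In *IJCAI*, 2024.
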